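# The minimax regret of projection-free online learning in every Banach space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization when the decision set is reachable only through a linear minimization oracle, and the diameter and Lipschitz constant are measured in an arbitrary norm. With projections, the optimal regret over $T$ rounds has exponent $1-1/q$, where $q$ is the martingale cotype index of the norm. Without projections, the optimal dimension-free exponent was known for the Euclidean norm, where it is $3/4$.

We determine this exponent for every infinite-dimensional Banach space. With one oracle call per round it equals $1-1/(q+q^*)$, where $q^*$ is the index of the dual norm. We also obtain the dependence on the number of calls. The lower bound holds for all randomized learners, with a universal constant, and a deterministic primal–dual method attains its exponent. For $\ell_p$ and Schatten norms, we further prove that the minimax regret equals, at every horizon, the worst-case error of tracking a martingale by averaging noisy observations.

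## 1 Introduction

In online convex optimization, a learner picks points $x_0,\dots,x_{T-1}$ in a convex compact set $K$, the *body*. After choosing $x_t$, it is charged $f_t(x_t)$ for a convex function $f_t$ and sees a subgradient $g_t$. Its *regret* is
$$\mathrm{Reg}_T=\sum_{t<T}f_t(x_t)-\min_{u\in K}\sum_{t<T}f_t(u).$$
Guarantees are stated in a norm for which $K$ has diameter at most $D$ and the losses are $L$-Lipschitz. The choice of norm matters, since converting to Euclidean constants can cost a power of the dimension.

When the learner can project onto $K$, the role of the norm is well understood. Mirror descent is nearly optimal in every Banach space, and its regret exponent is $1-1/q$, where $q\ge2$ measures how uniformly convex the space is (Sridharan and Tewari, 2010; Srebro et al., 2011).

*Projection-free* learners only have a linear minimization oracle (LMO) for $K$. In the Euclidean norm, Online Frank–Wolfe has regret $O(LD\,T^{3/4})$ with one call per round (Hazan and Kale, 2012). Weibel, Gaillard, Koolen and Taylor (2026) proved that no learner does better in high dimension.

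This paper asks what projection-freeness costs in a general norm, and which geometric quantity produces the exponent $3/4$. The answer involves both the space and its dual. Reaching average regret $\varepsilon$ takes about $\varepsilon^{-q}$ rounds, and it takes about
$$\varepsilon^{-q}\cdot\varepsilon^{-q^*}$$
oracle calls, where $q^*$ is the index of the dual space. The Euclidean exponent is the case $q+q^*=2+2$.

### 1.1 Related work

Three recent papers prove Euclidean lower bounds. Weibel et al. (2026) obtain the rate $\max\{T^{3/4}m^{-1/4},\sqrt T\}$ for $m$ calls per round, randomized learners and linear losses. Sinha (2026) treats deterministic learners. Aggarwal (2026) obtains the same rate for convex Lipschitz losses, and also under a total budget of calls. We know of no matching dimension-free bounds for other norms.

Our hard instances build on those of Weibel et al., whose atoms are a common walk plus private noise. We use their comparison with a clean oracle, in the tradition of Woodworth and Srebro (2016), and we merge their shrinkage and decoy ball into one device. The division into phases that each waste many calls appears in Aggarwal (2026).

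The main difficulty is to find such instances in a space that has no rotations and no coordinates. For $\ell_p$ norms, random sign vectors can replace rotations (Diakonikolas and Guzmán, 2020), and a general space contains copies of $\ell_p^n$ (Maurey and Pisier, 1976). However, these copies only detect Rademacher type and cotype, which can be strictly better than their martingale counterparts (Pisier, 2016). We therefore work directly with martingales. Our pruning step is a finite version of the duality between weakly null trees in a space and in its dual (Godefroy et al., 2001). It uses a splitting argument like the one that produces excellent sets in stable graphs (Malliaris and Shelah, 2014).

Our algorithm combines known ingredients: infeasible iterates corrected through an oracle (Hazan et al., 2018; Garber and Kretzu, 2022), online learning in the dual ball to approximate a point by oracle answers (Cox et al., 2014; Mirrokni et al., 2017), and two interleaved copies to spread the calls over rounds (Aggarwal, 2026).

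Our exact formula uses minimax duality as in Abernethy et al. (2009), with queries acting as Lagrange multipliers as in Drori and Taylor (2020). Bullins et al. (2026) use a related reduction for offline first-order complexity.

### 1.2 Setting

Let $X$ be a real Banach space. We write $B_Y$ for the closed unit ball of a space $Y$, and $\|\cdot\|$ for both a norm and its dual. By scaling, we take $L=D=1$.

**Instances and learners.** The game is played in a finite-dimensional subspace $E\subset X$, which the learner knows together with its norm. An instance is fixed in advance and consists of:

- a body $K\subset E$ of diameter at most $1$ that contains the starting point $x_0=0$;
- an oracle with $\mathrm{LMO}(d)\in\arg\min_{x\in K}\langle d,x\rangle$ for all $d\in E^*$;
- linear losses $g_0,\dots,g_{T-1}\in B_{E^*}$.

Between seeing $g_{t-1}$ and playing $x_t$, the learner makes at most $m$ adaptive oracle calls. Its queries are unrestricted, and it may be randomized. It must play a point that is feasible for every instance consistent with its observations. These points form the convex hull of $x_0$ and the answers received, because that hull is itself a consistent body (Sinha, 2026; Aggarwal, 2026). The dimension-free minimax regret is
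$$\mathcal R_X(T,m)=\sup_{E\subset X}\ \inf_{\text{learner}}\ \sup_{\text{instance}}\ \mathbb E[\mathrm{Reg}_T].$$

Our upper bounds are deterministic and hold for every sequence $(g_t)$. By linearization, they also cover convex Lipschitz losses chosen adaptively.

**The two indices.** For a normed space $Y$, let
$$S_Y(n)=\sup\ \mathbb E\|\xi_1+\dots+\xi_n\|,$$
where the supremum is over martingale difference sequences in $B_Y$ on finite probability spaces. This function is nondecreasing, and $S_Y(1)=1$. Define
$$q(Y)=\inf\{s\ge2:\ S_{Y^*}(n)=O(n^{1-1/s})\},\qquad q=q(X),\qquad q^*=q(X^*).$$
We use three classical facts.

- **(F1)** The index $q(Y)$ is the infimum of the martingale cotypes of $Y$. It is finite exactly when $Y$ is superreflexive, and then $Y$ is reflexive and $q(Y^*)$ is finite (Pisier, 1975, 2016).
- **(F2)** Let $F$ be finite-dimensional. The deterministic minimax regret over $n$ rounds, for plays in $B_F$ and linear losses in $B_{F^*}$, is at most $2\sup\mathbb E\|\sum_{i\le n}\sigma_ih_i(\sigma_1,\dots,\sigma_{i-1})\|$. Here the $\sigma_i$ are independent uniform signs, and the supremum is over maps $h_i$ with values in $B_{F^*}$ (Sridharan and Tewari, 2010; Rakhlin et al., 2015).
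- **(F3)** For every $n$, every infinite-dimensional space contains vectors $e_1,\dots,e_n$ with $\frac12\|a\|_2\le\|\sum_ia_ie_i\|\le\|a\|_2$ for all $a\in\mathbb R^n$ (Dvoretzky, 1961).

If $q=\infty$, the regret exponent is $1$ even with projections (Sridharan and Tewari, 2010). Unless stated otherwise, we therefore assume that **$X$ is infinite-dimensional and $q<\infty$**. Throughout, $N=m(T-1)+1$.

### 1.3 Contributions

**Lower bound in every space (Section 2).** Our main result, Theorem 2.1, states that for all $T,m\ge1$,
$$\mathcal R_X(T,m)\ \ge\ \frac{T}{600}\,\max\big\{(mT)^{-1/(q+q^*)},\ T^{-1/q}\big\}.$$

**Matching upper bound (Section 3).** A deterministic method satisfies the reverse inequality up to a constant, with $(q,q^*)$ replaced by any strictly larger pair. Hence, for every fixed $m$,
$$\lim_{T\to\infty}\frac{\log\mathcal R_X(T,m)}{\log T}=1-\frac1{q+q^*}.$$
When the infima defining $q$ and $q^*$ are attained, the bounds match up to a constant for all $T$ and $m$. This covers the $\ell_p$ and Schatten-$p$ norms for $1<p<\infty$, where $q+q^*=2+\max\{p,p/(p-1)\}$.

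**Exact minimax regret (Section 4).** For a class of spaces that includes $\ell_p$, Schatten and Hilbert spaces, $\mathcal R_X(T,m)$ is equal to the value of a martingale tracking problem that involves no oracle and no losses.

## 2 Lower bound in every space

**Theorem 2.1 (Lower bound for every norm and every learner).** *For all $T,m\ge1$,*
$$\mathcal R_X(T,m)\ \ge\ \frac{T}{600}\,\max\big\{N^{-1/(q+q^*)},\ T^{-1/q}\big\}.$$

The proof has three parts. We first turn a random chain of atoms into a hard instance. We then build such a chain from one *ladder* in $X$ and many ladders in $X^*$. Finally, we show that every space contains good ladders. Complete proofs are in Appendix A.

### 2.1 Design of the hard instance

All probability spaces in the construction are finite. A random vector $z$ in a normed space $Y$ is **$\tau$-null given** a $\sigma$-algebra $\mathcal G$ if
$$\mathbb E\big[\,|\langle d,z\rangle|\ \big|\ \mathcal G\big]\le\tau\|d\|\qquad\text{for all }d\in Y^*.$$
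Such a vector may be long, but a query chosen from $\mathcal G$ hardly sees it. The inequality extends to $\mathcal G$-measurable $d$. It is preserved when $\mathcal G$ is made smaller, or is enlarged by information independent of $(z,\mathcal G)$. When null vectors are added, their parameters add.

**Definition 2.2 (Hidden chain).** A *$\tau$-hidden chain* consists of a filtration $\mathcal F_0\subset\dots\subset\mathcal F_N$, adapted *atoms* $w_0,\dots,w_N\in X$ at pairwise distance at most $1$, and $\mathcal F_{mt}$-measurable losses $g_t\in B_{X^*}$, such that
$$w_l-w_j\ \text{ is $\tau$-null given }\mathcal F_{j-1}\qquad(1\le j<l\le N).$$
The *cost* of round $t$ is $c_t=\min_{j\le mt}\langle g_t,w_j-w_N\rangle$.

**The body.** Translate the chain so that $w_0=0$, and let $E$ contain all values of the atoms. For a small $r>0$, surround the atoms by balls of decreasing radii:
$$K=\operatorname{conv}\bigcup_{j=0}^N\,(w_j+r_jB_E),\qquad r_j=r\,(1-j/N).\tag{1}$$
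At the $j$-th call, the atoms $w_j,\dots,w_N$ almost tie, and the radii decide in favor of $w_j$. So the learner discovers at most one atom per call.

**Lemma 2.3.** *In any normed space $X$, every $\tau$-hidden chain satisfies*
$$\mathcal R_X(T,m)\ \ge\ \sum_{t<T}\mathbb E\,c_t-4T\sqrt{N^3\tau}.$$

### 2.2 Every round costs the smaller of two margins

**Definition 2.4 (Ladder).** Let $Y$ be reflexive. A *$\tau$-ladder in $Y$* of length $k$ and margin $\varepsilon$ consists of a filtration $(\mathcal H_j)_{j\le k}$ with $\mathcal H_0$ trivial, and adapted sequences $\gamma_1,\dots,\gamma_k\in B_{Y^*}$ and $y_0,\dots,y_k\in B_Y$, such that:

1. both $\gamma_j$ and $y_j-y_{j-1}$ are $\tau$-null given $\mathcal H_{j-1}$;
2. $\langle\gamma_i,y_j\rangle\ge\varepsilon$ whenever $1\le i\le j\le k$.

Take a ladder $(\gamma_a,y_a)$ of length $P$ in $X$. Independently for each *phase* $a=1,\dots,P$, take a ladder $(\nu_{a,b},\varphi_{a,b})$ of length $k$ in $X^*$, so that $\nu_{a,b}\in B_X$ and $\varphi_{a,b}\in B_{X^*}$. Assume $Pk\ge N$, and label each $j<N$ by the pair $(a,b)$ with $j=(a-1)k+b-1$ and $1\le b\le k$. Set
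$$w_j=\frac{y_a+\nu_{a,b}}4,\qquad w_N=\frac{y_P}4,\qquad g_t=\frac{\varphi_{a,b}-\gamma_a}2\quad\text{when }j=mt.\tag{2}$$
The term $-\gamma_a$ penalizes the atoms of earlier phases, which are out of date. The term $\varphi_{a,b}$ penalizes the atoms of the current phase, which are too few for their noise to average out.

**Proposition 2.5.** *Suppose that for every $\tau>0$ there is a $\tau$-ladder in $X$ of length $P$ and margin $\varepsilon$.*

*(a) If $Pk\ge N$ and for every $\tau>0$ there is a $\tau$-ladder in $X^*$ of length $k$ and margin $\varepsilon^*$, then $\mathcal R_X(T,m)\ge T\min\{\varepsilon,\varepsilon^*\}/8$.*

*(b) If $P\ge T$, then $\mathcal R_X(T,m)\ge T\varepsilon/2$.*

### 2.3 A lower bound on the margins

The next theorem is the geometric core of the paper.

**Theorem 2.6 (Ladders exist in every space).** *Let $Y$ be an infinite-dimensional Banach space with $q(Y)<\infty$. For all $k\ge2$ and $\tau>0$, there is a $\tau$-ladder in $Y$ of length $k$ and margin $k^{-1/q(Y)}/50$.*

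*Proof sketch (see Appendix A.3).* When $q(Y)>2$, some martingales in $Y^*$ grow polynomially faster than $\sqrt n$, whereas scalar martingales do not. Normalized sums over long intervals are therefore nearly invisible to each fixed vector. We cut a nearly extremal martingale into intervals on which its final norming vector gains equal amounts. These intervals provide the $\gamma_j$. When $q(Y)=2$, fact (F3) provides them.

The conditional expectations of the norming vector are natural candidates for the $y_j$, but their increments need not be null. We repair this by pruning the probability tree from the leaves upward. The $\gamma_j$ remain null under the pruned law because their tails are sub-Gaussian.

*Proof of Theorem 2.1.* Take $P=\lfloor N^{q/(q+q^*)}\rfloor+1$ and $k=\lfloor N^{q^*/(q+q^*)}\rfloor+1$. Rounding costs at most a factor $2$ in each length, and $q,q^*\ge2$. Theorem 2.6, applied to $X$ and $X^*$, thus gives two margins of at least $N^{-1/(q+q^*)}/(50\sqrt2)$. Since $400\sqrt2<600$, Proposition 2.5(a) yields the first term. Part (b) with $P=T+1$ yields the second. ∎

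### 2.4 Remarks

**Stronger learners.** The bound is unchanged if the learner may also use the ball $rB_E\subset K$ in its convex combinations. It is also unchanged if each call is replaced by a batch of $Q$ simultaneous queries, for any fixed $Q$. Batches only multiply the failure probability in Appendix A.1 by $Q$, and $\tau$ is arbitrarily small.

**Polynomial dimension suffices in $\ell_p$.** The proof only needs $\tau=1/\mathrm{poly}(mT)$. In $\ell_p$, Lemma A.2 can be applied with $\pi=1$ and $h=\mathrm{poly}(1/\tau)$ to normalized sums of randomly signed vectors. These are coordinate vectors when the index exceeds $2$. Otherwise they are the vectors of (F3), which exist in polynomial dimension (Figiel et al., 1977). For fixed $p$, the rate therefore already holds in dimension $\mathrm{poly}(mT)$.

**Linear regret in $\ell_1$.** Split $Nn$ coordinates into $N$ groups of size $n$. For $j<N$, let $w_j$ have independent entries $\pm1/(2n)$ on group $j$, and let $w_N=0$. Let $g_t$ list the signs of groups $0,\dots,mt$. This chain in $\ell_1^{Nn}$ has $\tau=n^{-1/2}$ and $c_t=1/2$. With $n=2^{16}N^6$, Lemma 2.3 gives regret at least $T/4$, whereas mirror descent with projections achieves $O(\sqrt{T\log(2N)})$. Hazan and Koren (2016) prove a related separation for prediction with experts.

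## 3 A primal–dual method with $m$ LMO calls per round

The method uses two ordinary deterministic online learners, neither of which has access to $K$. The primal learner $\mathcal A$ plays in $B_E$ against losses in $B_{E^*}$. The dual learner $\mathcal A^*$ plays in $B_{E^*}$ against losses in $B_E$. In $\ell_p$, both can be lazy mirror descent, with closed-form steps that take time linear in the dimension.

**Algorithm 1.** Fix a block length $\ell\le T$ and put $k=m\ell$. Split the rounds into consecutive blocks of length $\ell$, the last one possibly shorter. Set $z_0=0$, and start two copies $\mathcal A_0,\mathcal A_1$ of $\mathcal A$ with horizon $\lfloor T/\ell\rfloor$. In block $i=0,1,\dots$:

1. Play $z_i$ in every round. Let $\bar g_i$ be the sum of the block's losses divided by $\ell$.
2. Unless this is the last block, use the $m$ calls after each of its losses as follows.
   - Let $y_i$ be the current point of $\mathcal A_{i\bmod2}$, and start a new copy of $\mathcal A^*$ with horizon $k$.
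   - For $j=1,\dots,k$, take its point $d_j$, call $v_j=\mathrm{LMO}(d_j)$, and give it the loss $(y_i-v_j)/2$.
   - Set $z_{i+1}=\frac1k\sum_jv_j$ and $\bar d_i=\frac1k\sum_jd_j$.
3. At the end of the block, if $i\ge1$, give the loss $(\bar g_i-\bar d_{i-1})/2$ to $\mathcal A_{(i-1)\bmod2}$.

**Theorem 3.1 (Upper bound).** *Suppose that with horizon $n$ the learners $\mathcal A$ and $\mathcal A^*$ have regret at most $An^{1-1/s}$ and $An^{1-1/s^*}$, where $A\ge1$ and $s,s^*\ge2$. With $\ell=\lceil(mT)^{s^*/(s+s^*)}/m\rceil$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\ \le\ 12A\,T\max\big\{(mT)^{-1/(s+s^*)},\ T^{-1/s}\big\}.$$

The proof is in Appendix B. It rests on one inequality: for every $u\in K$,
$$\|z_{i+1}-y_i\|\ \le\ \langle\bar d_i,u-y_i\rangle+2Ak^{-1/s^*}.\tag{3}$$
If the feasible point $z_{i+1}$ is far from its target $y_i$, then the average query separates that target from $K$ by almost the same amount. Step 3 passes this information to the primal learner, whose regret bound absorbs the distance.

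**Corollary 3.2 (The minimax rate).** *For every fixed $m$, $\mathcal R_X(T,m)=T^{1-1/(q+q^*)+o(1)}$. If the infima defining $q$ and $q^*$ are attained, then, with constants depending only on $X$,*
$$\mathcal R_X(T,m)=\Theta\Big(T\max\big\{(mT)^{-1/(q+q^*)},\ T^{-1/q}\big\}\Big).$$

For the $\ell_p$ and Schatten-$p$ norms, $q=\max\{2,p\}$ and $q^*=\max\{2,p'\}$ with $p'=p/(p-1)$, and both are attained (Ball et al., 1994). The resulting rates are as follows.

| Range of $p$ | Regret with projections | Regret with one call per round | Calls per round needed to match projections |
|---|---|---|---|
| $1<p<2$ | $T^{1/2}$ | $T^{1-1/(2+p')}$ | $T^{p'/2}$ |
| $p=2$ | $T^{1/2}$ | $T^{3/4}$ | $T$ |
| $2<p<\infty$ | $T^{1-1/p}$ | $T^{1-1/(2+p)}$ | $T^{2/p}$ |

For fixed $m$, a space and its dual always have the same projection-free exponent, even when their exponents with projections differ. No infinite-dimensional space has an exponent below $3/4$.

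## 4 The exact minimax regret

Fix $1<p<\infty$. A *martingale chain* is an adapted sequence $w_0,\dots,w_N\in X$ on a finite filtered probability space such that
$$\mathbb E\|w_i-w_j\|^p\le1\quad\text{for all }i,j,\qquad\mathbb E[w_j-w_N\mid\mathcal F_{j-1}]=0\quad\text{for }1\le j<N.$$
With $M_j=\mathbb E[w_N\mid\mathcal F_j]$, each $w_j$ with $j\ge1$ is an unbiased observation of $M_{j-1}$. The *tracking error* of the chain is
$$W=\sum_{t<T}\ \min_\lambda\ \mathbb E\Big\|M_{mt}-\sum_{j\le mt}\lambda_jw_j\Big\|,\tag{4}$$
where $\lambda$ ranges over deterministic probability vectors.

**Theorem 4.1 (Regret equals tracking error).** *Suppose that, for every $n$, $X$ contains an isometric copy of the $\ell_p$-sum of $n$ copies of $X$. Then for all $T,m\ge1$,*
$$\mathcal R_X(T,m)=\sup_{\text{martingale chains}}W.$$
*Deterministic learners come arbitrarily close to this value.*

The proof is in Appendix C. The hypothesis holds for $\ell_p$, for the Schatten class (through block-diagonal matrices), and for $\ell_p(Y)$ with any $Y$.

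The Euclidean chain of Weibel et al. (2026) becomes a martingale chain once each basis vector receives an independent random sign. Theorem 4.1 shows that instances of this kind capture the whole difficulty of the problem. It also shows that, in these spaces, a randomized learner facing oblivious linear losses has exactly the same minimax regret as a deterministic learner facing adaptive convex losses.

## 5 Conclusion

In every infinite-dimensional Banach space, the number of linear minimizations needed for average regret $\varepsilon$ is, up to a factor $\varepsilon^{o(1)}$, the product of the online learning complexities of the space and of its dual. The first factor counts how often the learner must move. The second counts how many oracle answers it must average after each move. The dependence on the dimension for a general norm remains open, as do the subpolynomial factors when the indices are not attained.

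## A Proofs for Section 2: the lower bound

### A.1 Proof of Lemma 2.3

Subtracting $w_0$ from every atom preserves Definition 2.2 and the costs, so assume $w_0=0$. Use the body (1), whose diameter is at most $1+2r$, and restrict the losses to $E$. By Hahn–Banach, the nullity bounds apply to all $d\in E^*$.

The law of the instance does not depend on the learner, so we may fix the learner's randomness. We treat unused calls as zero queries, and extend the learner's query rule arbitrarily to inconsistent histories.

*Step 1: The two oracles.* For each $d\in E^*$, fix $e(d)\in B_E$ with $\langle d,e(d)\rangle=\|d\|$. The true oracle returns $w_i-r_ie(d)$, where $i$ is the least index minimizing
$$\langle d,w_i\rangle-r_i\|d\|.$$
This quantity is the minimum of $d$ over the $i$-th ball, so the oracle is valid. The *clean* oracle answers the $j$-th call by the same rule, restricted to $i\le j$.

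*Step 2: The good event.* Let $d_j$ be the $j$-th query in the run against the clean oracle. If it is made between $g_{t-1}$ and $x_t$, then $m(t-1)\le j-1$, so the losses seen so far are $\mathcal F_{j-1}$-measurable. By induction, so are the earlier answers and $d_j$. Call an outcome *good* if
$$|\langle d_j,w_l-w_j\rangle|\le r\|d_j\|/N\qquad\text{for all }1\le j<l\le N.$$
By Markov's inequality, each condition fails with probability at most $N\tau/r$. Hence the outcome is bad with probability at most $N^3\tau/(2r)$.

*Step 3: The runs agree.* We have $r_j-r_l\ge r/N$ for $l>j$. On a good outcome, no index $l>j$ is therefore strictly better than $j$ for the query $d_j$. By induction on $j$, the true and clean runs coincide.

*Step 4: The regret.* On a good outcome, $x_t$ is within distance $r$ of $\operatorname{conv}(w_0,\dots,w_{mt})$, so $\langle g_t,x_t-w_N\rangle\ge c_t-r$. On every outcome, $\langle g_t,x_t-w_N\rangle\ge-1-r\ge c_t-r-2$. Scaling the body by $1/(1+2r)$ gives
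$$(1+2r)\,\mathcal R_X(T,m)\ \ge\ \sum_t\mathbb E\,c_t-Tr-TN^3\tau/r.$$
Use $\mathcal R_X(T,m)\le T$ and take $r=\sqrt{N^3\tau}$. ∎

### A.2 Proof of Proposition 2.5

*Step 1: The chain (2) is hidden.* Let $j<N$ have label $(a,b)$. Let $\mathcal F_j$ be generated by the first $a$ steps of the ladder in $X$, the whole ladders of phases $1,\dots,a-1$, and the first $b$ steps of the ladder of phase $a$. Let $\mathcal F_N$ contain everything. The atoms and losses have the required measurability. The atoms have norm at most $1/2$, and the losses have norm at most $1$.

For $l>j\ge1$, the vector $4(w_l-w_j)$ is a signed sum of $\nu_{a,b}$, at most one later noise vector, and some increments $y_c-y_{c-1}$ with $c>a$. By independence of the ladders, each of these is $\tau$-null given $\mathcal F_{j-1}$. There are at most $P+1$ terms, so the chain is $P\tau$-hidden.

*Step 2: The costs.* Let $mt$ have label $(a,b)$, and let $j\le mt$ have label $(a',b')$. Then
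$$8\langle g_t,w_j-w_N\rangle=\langle\gamma_a,y_P-y_{a'}\rangle+\langle\varphi_{a,b},\nu_{a',b'}\rangle-\langle\gamma_a,\nu_{a',b'}\rangle-\langle\varphi_{a,b},y_P-y_{a'}\rangle.$$
By independence and nullity, the last two terms have expected absolute values at most $\tau$ and $P\tau$. For the first two terms there are two cases.

- Suppose $a'<a$. Then $\langle\gamma_a,y_P\rangle\ge\varepsilon$. We have $\mathbb E|\langle\gamma_a,y_{a'}\rangle|\le\tau$, because $y_{a'}$ is determined before step $a$. We have $\mathbb E|\langle\varphi_{a,b},\nu_{a',b'}\rangle|\le\tau$, because different phases are independent.
- Suppose $a'=a$. Then $b'\le b$, so $\langle\varphi_{a,b},\nu_{a,b'}\rangle\ge\varepsilon^*$. We have $\mathbb E|\langle\gamma_a,y_P-y_a\rangle|\le P\tau$, because $\gamma_a$ is determined at step $a$.

Bounding the largest error over $j$ by the sum of the errors, we get
$$8\,\mathbb E\,c_t\ge\min\{\varepsilon,\varepsilon^*\}-N(2P+3)\tau.$$
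Part (a) follows from Lemma 2.3 as $\tau\to0$.

*Step 3: Part (b).* Set $w_j=y_{\lceil j/m\rceil}/2$ and $g_t=-\gamma_{t+1}$, so that $w_N=y_T/2$. Let $\mathcal F_{j-1}=\mathcal H_{\lceil j/m\rceil}$ for $1\le j\le N$, and $\mathcal F_N=\mathcal H_T$. This is a $T\tau$-hidden chain. Moreover,
$$2c_t=\langle\gamma_{t+1},y_T\rangle-\max_{a\le t}\langle\gamma_{t+1},y_a\rangle,$$
which has expectation at least $\varepsilon-T\tau$. Apply Lemma 2.3 and let $\tau\to0$. ∎

### A.3 Proof of Theorem 2.6

Write $S=S_{Y^*}$, and recall that $Y$ is reflexive. The first lemma says that any bounded random vector has null fluctuations on some event. The probability of this event is bounded below independently of the vector.

**Lemma A.1.** *Suppose $S(h)<h\tau/4$. For every random vector $z\in B_Y$ on a finite probability space, there is an event $A$ with $\mathbb P(A)\ge2^{-h}$ such that, with $z_A=\mathbb E[z\mid A]$,*
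$$\mathbb E\big[\,|\langle d,z-z_A\rangle|\ \big|\ A\big]\le\tau\qquad\text{for all }d\in B_{Y^*}.$$

*Proof.* Call an event *large* if its probability is at least $2^{-h}$. Suppose that every large $A$ has a functional $d_A\in B_{Y^*}$ violating the inequality.

Starting from the trivial partition, refine it $h$ times. At step $i$, split each large part $A$ according to the sign $\sigma\in\{\pm1\}$ of $\langle d_A,z-z_A\rangle$, and on $A$ put
$$\xi_i=\tfrac12\big(\sigma-\mathbb E[\sigma\mid A]\big)\,d_A.$$
On the other parts put $\xi_i=0$. These are martingale differences in $B_{Y^*}$. On a large part,
$$\mathbb E[\langle\xi_i,z\rangle\mid A]=\tfrac12\,\mathbb E[\sigma\langle d_A,z-z_A\rangle\mid A]>\tau/2.$$
Before step $i$ there are at most $2^{h-1}$ parts, so the large ones have total probability at least $1/2$. Hence $S(h)\ge\mathbb E\langle\sum_i\xi_i,z\rangle\ge h\tau/4$, a contradiction. ∎

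The second lemma builds a ladder from its functionals alone.

**Lemma A.2 (Pruning).** *Let $\gamma_1,\dots,\gamma_k\in Y^*$ be adapted to a finite filtration $(\mathcal H_j)$ with $\mathcal H_0$ trivial. Assume that:*

*(a) $\mathbb E[e^{\lambda\langle\gamma_j,y\rangle}\mid\mathcal H_{j-1}]\le e^{\lambda^2\theta^2/2}$ for all $j$, all $y\in B_Y$ and all $\lambda\in\mathbb R$;*

*(b) with probability at least $\pi>0$, all $\gamma_j$ lie in $B_{Y^*}$ and some $y\in B_Y$ satisfies $\langle\gamma_j,y\rangle\ge\varepsilon$ for all $j$.*

*If $S(h)<h\tau/4$ and $2\theta^2\log(2^{h+1}k/\pi)\le\tau^2$, then there is a $\tau$-ladder in $Y$ of length $k$ and margin $\varepsilon$.*

*Proof.* View the filtration as a tree, whose nodes at depth $j$ are the minimal events of $\mathcal H_j$ with positive probability.

*Step 1: Good nodes.* A leaf is *good* if the event in (b) holds on it. An internal node is *good* if its good children have total conditional probability at least $\pi/k$. By backward induction, a bad node at depth $j<k$ leads to a good leaf with probability less than $(k-j)\pi/k$. So the root is good.

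*Step 2: The vectors $y_j$.* On each good leaf, let $y_k$ be a vector given by (b). Suppose $y_j$ is defined on the good nodes of depth $j$, and take a good node of depth $j-1$. Apply Lemma A.1 to $y_j$, under the law conditioned on the good children of this node. We obtain a set $A$ of good children whose probability given the node is $p_A\ge2^{-h}\pi/k$. At this node, put $y_{j-1}=\mathbb E[y_j\mid A]$.

*Step 3: The new law.* Starting at the root, move from each node to a child drawn from the original law conditioned on its set $A$. Only good nodes are visited, so all $\gamma_j$ and $y_j$ lie in the unit balls. By Lemma A.1, $y_j-y_{j-1}$ is $\tau$-null given $\mathcal H_{j-1}$.

The vector $y_j$ is an average of the vectors $y_k$ at good leaves below the current node. For $i\le j$, the functional $\gamma_i$ is the same at all those leaves. Hence $\langle\gamma_i,y_j\rangle\ge\varepsilon$.

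*Step 4: The $\gamma_j$ are null under the new law.* Fix a visited node of depth $j-1$ and $y\in B_Y$, and let $\mu=\mathbb E[|\langle\gamma_j,y\rangle|\mid A]$. Jensen's inequality and (a) give $e^{\lambda\mu}\le2e^{\lambda^2\theta^2/2}/p_A$ for $\lambda\ge0$. Taking $\lambda=\mu/\theta^2$ yields $\mu^2\le2\theta^2\log(2/p_A)\le\tau^2$. ∎

*Proof of Theorem 2.6.* Fix $k$ and $\tau$. Since $q(Y)<\infty$, we can fix $h$ with $S(h)<h\tau/4$. By Lemma A.2, it suffices to satisfy (a) and (b) with $\varepsilon=k^{-1/q(Y)}/50$ and with $\theta^2\log(2/\pi)$ arbitrarily small.

**The case $q(Y)=2$.** Take $e_1,\dots,e_{kn}\in Y^*$ from (F3) and independent signs $\sigma_i$. Put
$$\gamma_j=n^{-1/2}\sum_{(j-1)n<i\le jn}\sigma_ie_i\ \in B_{Y^*}.$$
For $y\in B_Y$ we have $\sum_i\langle e_i,y\rangle^2\le1$, so (a) holds with $\theta=n^{-1/2}$. Every convex combination of the $\gamma_j$ has norm at least $k^{-1/2}/2$. Separating this convex hull from the open ball of that radius gives (b) with $\pi=1$. Let $n\to\infty$.

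**The case $q(Y)>2$.** Choose $\alpha$ with $1/2<\alpha<1-1/q(Y)$ and $k^{\alpha-1}/40\ge\varepsilon$.

*Step 1: A good scale.* By the definition of $q(Y)$, the ratio $S(n)/n^\alpha$ is unbounded. Since $S$ is nondecreasing, the ratio is also unbounded along the powers of $k$, so it sets infinitely many records along them. Hence there are arbitrarily large $n$ for which $\Sigma=S(kn)$ satisfies
$$\Sigma\ge k^\alpha S(n)\qquad\text{and}\qquad\Sigma\ge(kn)^\alpha.\tag{5}$$
Fix such an $n$, large enough that $\delta=\Sigma/(4k)\ge2$. Take a martingale $Z_0=0,Z_1,\dots,Z_{kn}$ with increments in $B_{Y^*}$ and $\mathbb E\|Z_{kn}\|\ge7\Sigma/8$.

*Step 2: Cells of small oscillation.* Cut $[0,kn]$ into consecutive *cells*. A cell that starts at time $t$ ends at the first $i>t$ such that either $\|Z_i-Z_t\|\ge2S(n)$ or $i$ is a multiple of $n$. Any two values of $Z$ within a cell, endpoints included, are at distance at most $4S(n)+1\le5S(n)$.

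Given the past, the increment over a cell is a stopped martingale with at most $n$ steps, so its expected norm is at most $S(n)$. By Markov's inequality, the cell ends before the next multiple of $n$ with conditional probability at most $1/2$. Each of the $k$ windows of length $n$ therefore contains at most two cells on average. The total number $J$ of cells satisfies $\mathbb EJ\le2k$.

*Step 3: Intervals with equal gains.* The variable $\|Z_{kn}\|-\delta(J+k)$ is at most $kn$, and its mean is at least $7\Sigma/8-3\Sigma/4\ge1/8$. So it is positive with probability at least $1/(8kn)$.

Fix an outcome on which it is positive, and choose $y\in B_Y$ with $\langle Z_{kn},y\rangle=\|Z_{kn}\|$. The scalar path $\langle Z_i,y\rangle$ has steps of size at most $1$. Its first passage times to the levels $0,\delta,\dots,(J+k)\delta$ delimit $J+k$ intervals, on each of which it gains at least $\delta-1\ge\delta/2$. Fewer than $J$ of these intervals have a cell endpoint in their interior, so at least $k$ lie within single cells. Thus there are times $l_1<r_1\le l_2<\dots\le l_k<r_k$ such that, for all $j$,
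$$r_j-l_j\le n,\qquad\|Z_{r_j}-Z_{l_j}\|\le5S(n),\qquad\langle Z_{r_j}-Z_{l_j},y\rangle\ge\frac{\Sigma}{8k}.\tag{6}$$

*Step 4: Fixing the intervals.* These times depend on the whole path, but they take at most $(kn+1)^{2k}$ values. So there is one deterministic choice of times for which (6) holds, for some $y\in B_Y$, with probability at least
$$\pi=(8kn)^{-1}(kn+1)^{-2k}.$$
With this choice, let $\mathcal H_0$ be trivial, let $\mathcal H_j$ be the history of the martingale up to time $r_j$, and put
$$\gamma_j=\frac{k^\alpha}{5\Sigma}\,(Z_{r_j}-Z_{l_j}).$$
When (6) holds, (5) gives $\|\gamma_j\|\le1$, and $\langle\gamma_j,y\rangle\ge k^{\alpha-1}/40\ge\varepsilon$. This is (b).

The times are now deterministic, so Hoeffding's lemma applies to the at most $n$ martingale increments in $\gamma_j$. By (5), the normalizing factor is at most $n^{-\alpha}$. Hence (a) holds with $\theta=n^{1/2-\alpha}$.

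Finally, $k$ is fixed and $\alpha>1/2$, so $\theta^2\log(2/\pi)=O(n^{1-2\alpha}\log n)\to0$. ∎

## B Proofs for Section 3: the upper bound

*Proof of Theorem 3.1.* Each $z_i$ is $0$ or an average of answers received before block $i$, so the plays are feasible. Since $K\subset B_E$, all losses given to $\mathcal A$ and $\mathcal A^*$ have norm at most $1$. Fix $u\in K$.

*Step 1: The dual learner.* In block $i$, the best fixed point of $B_{E^*}$ has total loss $-\frac k2\|y_i-z_{i+1}\|$. The regret bound of $\mathcal A^*$ therefore gives
$$\|z_{i+1}-y_i\|\le\frac1k\sum_j\langle d_j,v_j-y_i\rangle+2Ak^{-1/s^*}.$$
Since $\langle d_j,v_j\rangle\le\langle d_j,u\rangle$, this proves (3).

*Step 2: The primal learner.* By (3) and $\|\bar g_{i+1}\|\le1$,
$$\langle\bar g_{i+1},z_{i+1}-u\rangle\le\langle\bar g_{i+1}-\bar d_i,\,y_i-u\rangle+2Ak^{-1/s^*}.$$
The copy that proposed $y_i$ receives the loss $(\bar g_{i+1}-\bar d_i)/2$ before it proposes $y_{i+2}$. Summed over the indices $i$ of either parity, the first term on the right is thus at most $2A(T/\ell)^{1-1/s}$. Block $0$ costs at most $\ell$, and there are at most $T/\ell$ other blocks. Hence
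$$\mathrm{Reg}_T\le\ell+4A\ell\,(T/\ell)^{1-1/s}+2ATk^{-1/s^*}\le5AT(\ell/T)^{1/s}+2ATk^{-1/s^*}.$$

*Step 3: Tuning.* Put $\varepsilon=(mT)^{-1/(s+s^*)}$. The chosen $\ell$ lies in $\{1,\dots,T\}$ and satisfies $k\ge\varepsilon^{-s^*}$ and $\ell/T\le\varepsilon^s+1/T$. So $\mathrm{Reg}_T\le7AT\varepsilon+5AT^{1-1/s}$. ∎

*Proof of Corollary 3.2.* Suppose $S_{X^*}(n)\le Cn^{1-1/s}$ and $S_X(n)\le Cn^{1-1/s^*}$ for all $n$. Such a $C$ exists whenever $s>q$ and $s^*>q^*$, and also for $(s,s^*)=(q,q^*)$ when the infima are attained.

For $F=E$, extend each value of $h_i$ to $X$ without increasing its norm. This shows that the supremum in (F2) is at most $S_{X^*}(n)$. For $F=E^*$ it is at most $S_X(n)$. Theorem 3.1 therefore applies in every $E$ with $A=3C$. Combine it with Theorem 2.1 and $N\le mT$. ∎

## C Proof of Theorem 4.1: the exact value

Let $V$ be the supremum of (4) over martingale chains.

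### C.1 The regret is at most $V$

*Step 1: A Lagrangian game.* Fix $E$ and $\Lambda>0$. A *record* is a sequence
$$(g_0,\ w_1,\dots,w_m,\ g_1,\ w_{m+1},\dots,w_{N-1},\ g_{T-1},\ w_N)$$
with $g_t\in B_{E^*}$ and with $w_0=0,w_1,\dots,w_N\in E$ at pairwise distance at most $1$. A *strategy* assigns a query $d_j\in\Lambda B_{E^*}$ to each prefix ending just before $w_j$, for $1\le j<N$. It also assigns a play $x_t\in\operatorname{conv}(w_0,\dots,w_{mt})$ to each prefix ending just before $g_t$. The payoff is
$$\Phi=\sum_{t<T}\langle g_t,x_t-w_N\rangle+\sum_{1\le j<N}\langle d_j,w_N-w_j\rangle.$$
A strategy defines a deterministic learner, with $w_j=\mathrm{LMO}(d_j)$. If $w_N$ is the best comparator, the second sum is nonnegative, so $\mathrm{Reg}_T\le\Phi$.

The strategies form a product of compact convex sets, and for each record $\Phi$ is continuous and affine on this product. For such a family of functions on a compact convex set, the minimax theorem (Fan, 1953) gives
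$$\min_{\text{strategy}}\ \sup_{\text{record}}\ \Phi=\sup_{\mathbb P}\ \min_{\text{strategy}}\ \mathbb E_{\mathbb P}\Phi,$$
where $\mathbb P$ ranges over finitely supported laws on records.

*Step 2: Responding to a law.* Fix $\mathbb P$. For $j<N$, let $\mathcal F_j$ be generated by the entries before $w_{j+1}$, and let $\mathcal F_N$ contain everything. Put $\beta_j=\mathbb E[w_j-w_N\mid\mathcal F_{j-1}]$, and define $M_j$ and $W\le T$ as in (4).

Play the averages that attain the minima in (4), and query $\Lambda$ times a norming functional of $\beta_j$. Since $g_t$ is $\mathcal F_{mt}$-measurable,
$$\mathbb E\Phi\le W-\Lambda\sum_j\mathbb E\|\beta_j\|.$$

*Step 3: Removing the bias.* If $\sum_j\mathbb E\|\beta_j\|>T/\Lambda$, the right side is negative. Otherwise, since $\|\beta_j\|\le1$, each $\beta_j$ has $L_p$ norm at most $\eta=(T/\Lambda)^{1/p}$. Replace $w_j$ by $w_j-\beta_j$ for $1\le j<N$, and divide all atoms by $1+2\eta$. The result is a martingale chain, so $W\le(1+2\eta)V+T\eta$. Let $\Lambda\to\infty$. ∎

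### C.2 The regret is at least $V$

Fix a martingale chain, with values in a finite-dimensional subspace $E$.

*Step 1: The losses.* In $L_1(\mathcal F_{mt};E)$, separate $M_{mt}$ from the convex hull of $w_0,\dots,w_{mt}$. This gives $\mathcal F_{mt}$-measurable $g_t\in B_{E^*}$ such that
$$\sum_t\ \min_{j\le mt}\ \mathbb E\langle g_t,w_j-w_N\rangle\ \ge\ W.\tag{7}$$

*Step 2: Independent coordinates.* Take $\mathcal F_{-1}$ to be trivial. Let $\omega_j$ list, for each node of $\mathcal F_{j-1}$, an independent draw of one of its children in $\mathcal F_j$. The variables $\omega_0,\dots,\omega_N$ are independent, and following their choices from the root reproduces the law of the chain. Every $\mathcal F_j$-measurable variable becomes a function of $\omega_0,\dots,\omega_j$. For variables of the chain, conditioning on $\omega_0,\dots,\omega_j$ agrees with conditioning on $\mathcal F_j$.

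*Step 3: Lifting.* On a finite product space $\Omega$, take independent copies $\omega_j^c$ of each $\omega_j$, indexed by $c\in\mathbb Z_n$. For $I\in\mathbb Z_n^{N+1}$ and a function $F$ of $(\omega_0,\dots,\omega_N)$, write $F^I=F(\omega_0^{I_0},\dots,\omega_N^{I_N})$.

Each $w_j^I$ is a single vector of $L_p(\Omega;E)$, a finite-dimensional space that embeds isometrically in $X$ by hypothesis. For fixed $I$, these vectors are at pairwise distance at most $1$. Each $g_t^I$ defines a functional $G\mapsto\mathbb E_\Omega\langle g_t^I,G\rangle$ of norm at most $1$.

Now draw $I$ uniformly, and use the filtration generated by $I_0,I_1,\dots$. The lifted atoms and losses have the measurability required in Definition 2.2. By (7), their costs sum to at least $W$ for every $I$.

*Step 4: The lifted chain is hidden.* Fix $1\le j<l\le N$, and let $F=w_l-w_j$. It has mean zero given $\omega_0,\dots,\omega_{j-1}$. Let $I+c$ denote $I$ with $c$ added to coordinates $j,\dots,N$.

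Given $\omega_0^{I_0},\dots,\omega_{j-1}^{I_{j-1}}$, the $n$ variables $F^{I+c}$ on $\Omega$ are independent, centered and bounded. Hoeffding's inequality in each coordinate of $E$ shows that every signed sum of them has $L_p$ norm at most $C\sqrt n$, where $C$ depends only on $p$ and the original chain. For any functional $d$ on $L_p(\Omega;E)$, a suitable choice of signs gives
$$\frac1n\sum_{c\in\mathbb Z_n}|\langle d,F^{I+c}\rangle|\le\frac{C\|d\|}{\sqrt n}.$$
The shifts preserve the law of $I$ given $I_0,\dots,I_{j-1}$, so the lifted chain is $(C/\sqrt n)$-hidden. Applying Lemma 2.3 in $L_p(\Omega;E)$ and letting $n\to\infty$ gives $\mathcal R_X(T,m)\ge W$. ∎
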